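# From Simplex to Circle: Why the Classifier Organizes Before the Embeddings in Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on addition modulo a prime $P$ arrange their classifier weights and token embeddings on circles, rather than on the simplex predicted by neural collapse. Tan, Gai and Zhang (2026) proposed that the classifier finds the circle first and the embeddings follow, and asked for a dynamical theory of when this happens. We prove this ordering for a network with trained unit-norm embeddings, a wide random ReLU layer and a trained classifier, under gradient flow on cross-entropy with weight decay. First, the classifier forms a simplex equiangular tight frame, whose lifetime we compute. Second, one frequency takes over the whole classifier, which becomes a regular $P$-gon up to vanishing error while every embedding is still within $o(1)$ of its random starting point. This happens when that frequency holds a share $\Theta(\max\{P^{-1/2},(\eta P)^{-1}\})$ of the embedding energy, where $\eta$ is the classifier-to-embedding learning-rate ratio. The classifier therefore leads even when it is trained almost $P$ times more slowly. Third, the embeddings follow. At infinite width, with $\eta\ge1$ and weight decay above a constant multiple of $1/P$, they converge to an exact character of $\mathbb Z/P\mathbb Z$.

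## 1 Introduction

Neural collapse predicts that the weights of a balanced classifier form a simplex equiangular tight frame (ETF), in which all pairs of classes are treated alike (Papyan et al., 2020). Modular addition produces a different geometry, with embeddings and classifier weights on circles ordered by the group law.

Tan, Gai and Zhang (2026) explain this by a layerwise mechanism: the classifier settles on a planar equiangular code and then draws the embeddings into it. Their analysis assumes that the planar code has already formed. They leave open whether training produces it, and under which optimizers the classifier comes first.

The ordering is puzzling. The classifier receives information only through the embeddings, and almost orthogonal embeddings single out no cyclic order on the labels. How can the classifier become a circle before they move?

We answer this by following gradient flow from its random initialization. Averaging over the pairs with a given sum is a convolution, so the Fourier spectrum of the classifier tracks the *square* of that of the embeddings. One frequency can therefore dominate the classifier while being negligible in the embeddings. The main work is to show that exactly one of the $(P-1)/2$ frequencies escapes, although the ReLU and the softmax couple them all.

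There are three contributions. **(1) The simplex comes first.** The classifier forms a simplex ETF, and we determine to leading order when it leaves. **(2) A two-sided law for the classifier's lead.** We relate the circularity of the two layers throughout the transition. The law holds for learning-rate ratios down to $1/P$, up to logarithms, and shows that the lead closes at that scale. **(3) Convergence to the circle.** For sufficiently strong weight decay, we follow the flow to infinite time and prove that it reaches an exactly circular local minimizer. We assume no low-rank structure and do not linearize the loss.

## 2 Related Work

Low-rank bias can make neural collapse suboptimal (Súkeník et al., 2024). Under structural restrictions, the regular polygon is optimal for unconstrained features at infinite depth (Garrod et al., 2026). These models have no group law to order the vertices.

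For modular addition, Liu et al. (2022) and Nanda et al. (2023) documented circular embeddings, and Muşat (2024) modeled their formation by a particle system. Ding et al. (2024) observed that frequencies compete and that initially strong ones tend to survive, and fitted ecological equations to this process. Gromov (2023) and Morwani et al. (2024) describe Fourier solutions of quadratic networks.

The closest theorems are those of He et al. (2026a,b). For quadratic activation and small logits, they show that each neuron selects one frequency through a lottery at initialization, and that its output coefficient aligns with the product of its input coefficients. The lottery and the product rule are thus known ideas. In their setting different neurons choose different frequencies, so the layers as a whole do not become planar. Yarotsky et al. (2026) and Kim (2026) solve multilinear models. For ReLU networks, Kumar and Sankaranarayanan (2026) give finite-window results from constructed initializations. To our knowledge, no earlier theorem establishes the classifier-first ordering or the passage from simplex to circle.

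We also borrow three standard tools. Eliminating weights in favor of two-time kernels is common in dynamical mean-field theory (Bordelon and Pehlevan, 2022). Selection under quadratic growth goes back to Eigen and Schuster (1977). Gaps between the largest Gaussian coordinates are used in the analysis of tensor power iteration (Anandkumar et al., 2014).

## 3 Background and Preliminaries

### 3.1 Fourier Analysis and Regular Polygons

Indices range over $\mathbb Z/P\mathbb Z$, the symbol $\mathbb E$ denotes a uniform average, and $\omega=e^{2\pi i/P}$. For scalar or vector-valued tables, put
$$\|f\|^2=\mathbb E|f|^2,\qquad \hat f(k)=\mathbb E_a f_a\omega^{-ka},\qquad (f*g)(u)=\mathbb E_v f(u-v)g(v).$$
A *regular polygon of frequency* $k\neq0$ is a table $\cos(2\pi ka/P)\,\xi+\sin(2\pi ka/P)\,\xi'$ with $\xi\perp\xi'$ and $|\xi|=|\xi'|$. The *polygon share* of $f$ is
$$\operatorname{pol}_k(f)=1-\min_g\frac{\|f-g\|^2}{\|f\|^2},$$
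where $g$ ranges over these polygons. It depends only on the Gram matrix of $f$. If that matrix is circulant, the vectors $\hat f(j)$ are orthogonal and $\operatorname{pol}_k(f)=2|\hat f(k)|^2/\|f\|^2$. The share is $2/(P-1)$ for a simplex ETF and $1$ for a polygon of frequency $k$.

### 3.2 The ReLU Kernel

For unit vectors $x,y\in\mathbb R^d$, let
$$\phi(x,y)=\sqrt{4\pi/N}\,\big(\operatorname{ReLU}(\mathbf g_i\cdot(x,y))\big)_{i\le N},$$
where the $\mathbf g_i\in\mathbb R^{2d}$ are independent standard Gaussians. For $N=\infty$, the feature takes values in Gaussian $L^2$, and $\langle\phi(x,y),\phi(x',y')\rangle=\kappa(x\cdot x'+y\cdot y')$, where (Cho and Saul, 2009)
$$\kappa(\xi)=2\sqrt{4-\xi^2}+2\xi\arcsin(\xi/2)+\pi\xi=4+\pi\xi+\frac{\xi^2}{2}+\frac{\xi^4}{96}+\cdots.$$
The coefficients are nonnegative and $\kappa(2)=4\pi$. Write
$$\kappa(\xi+\xi')=\sum_{m,n}\kappa_{mn}\xi^m\xi'^n,\qquad \kappa'(\xi)=\pi+\xi+\psi(\xi).$$
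Then $\kappa_{11}=1$ and $\psi(\xi)=2\arcsin(\xi/2)-\xi=O(|\xi|^3)$.

If $\vartheta$ is the angle between the concatenated inputs, then $\kappa=4(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)$ and $\kappa'=2(\pi-\vartheta)$. The singularities at $\vartheta=0,\pi$ are cubic. Hence the kernel has Lipschitz second derivatives as a function on the spheres, uniformly in $d$.

## 4 Problem Setup

Tokens have unit embeddings $e_a\in\mathbb R^d$, and the logits are $z(a,b,c)=\langle w_c,\phi(e_a,e_b)\rangle$. The objective on the full addition table is
$$L(e,w)=\mathbb E_{a,b}\Big[\log\sum_c e^{z(a,b,c)}-z(a,b,a+b)\Big]+\frac{\lambda}{2P}\sum_c|w_c|^2 .$$
The hidden weights are fixed. The other two layers train simultaneously:
$$\dot e_a=-P\,\Pi_a^\perp\nabla_{e_a}L,\qquad \dot w_c=-\eta P\,\nabla_{w_c}L,\qquad w(0)=0.$$
Here $\Pi_a^\perp$ projects orthogonally to $e_a$, and $\eta=1$ gives ordinary gradient flow. For finite $N$ we allow any absolutely continuous solution with $\operatorname{ReLU}'(0)\in[0,1]$.

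Fix $\lambda>0$, $\varepsilon\in(0,1/2)$ and a sufficiently large integer $A\ge A_0(\lambda,\varepsilon)$. Put $\sigma=P^{-A}$. We allow either of two initializations:

- $d=\sigma^{-2}$, and the $e_a(0)$ are independent and uniform on the sphere.
- $d=P$, and the $e_a(0)$ are obtained from an orthonormal basis by adding independent $\mathcal N(0,\sigma^2I/2)$ noise and normalizing.

We assume $\sigma^{-14}\le N\le\infty$ and $\eta\ge P^{-1}\log^{C_0}P$, where $C_0$ is an absolute constant. **All results hold with probability tending to one as $P\to\infty$.**

Let $\pm k_*$ maximize $|\hat e(k)|$ over $k\ne0$ at time zero. Define
$$q(t)=\operatorname{pol}_{k_*}(e(t)),\qquad Q(t)=\operatorname{pol}_{k_*}(w(t)),\qquad t_*=\frac{\lambda P}{4}\log\frac1\sigma,$$
and let $t_\varepsilon$ be the first time at which $q=1-\varepsilon$.

## 5 A Dynamical Theory of the Classifier-First Regime

A heuristic indicates what to expect. Keep only the bilinear part of the features and linearize the loss. The Fourier amplitudes $x_k$ of the embeddings and $W_k$ of the classifier then obey, to leading order,
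$$\dot x_k=2(W_k-\Lambda)x_k,\qquad \dot W_k=\eta(x_k^2-\lambda W_k),$$
where $\Lambda$ preserves $\sum_kx_k^2=1$. If $W_k\approx x_k^2/\lambda$, a frequency with embedding share $q$ has classifier energy of order $q^2$. All the others together have energy of order $1/P$. The theorems below concern the full flow.

### 5.1 The Simplex Plateau

**Theorem 5.1 (Formation and lifetime of the simplex).** For $0<t\le(1-\varepsilon)t_*$ and all classes $c,c'$,
$$\frac{\langle w_c,w_{c'}\rangle}{\|w\|^2}=\frac{P\,\mathbf 1_{c=c'}-1}{P-1}+O(P^{-10}).$$
Moreover, $t_\varepsilon=(1+o(1))t_*$.

*Proof idea.* The flow stays close to tables with circulant Gram matrices (Appendices A and C). On these tables, differences between frequencies start at size about $\sigma$ and grow at rate $4/(\lambda P)$ (Appendix B). Until they become visible, the classifier has a flat spectrum (Appendix D).

### 5.2 The Size of the Classifier's Lead

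**Theorem 5.2 (Classifier-first law).** There is $C=C(\lambda,\varepsilon)$ such that, for all $0<t\le t_\varepsilon$,
$$\frac{C^{-1}}{P\min\{q^2,\eta q\}}\;\le\;\frac{1-Q}{Q}\;\le\;\frac{C}{P\min\{q^2,\eta q\}}+Cq^2, \tag{5.1}$$
and
$$\max_a|e_a(t)-e_a(0)|^2\le C\Big(q+\frac1{\log P}\Big).\tag{5.2}$$

*Proof idea.* In standardized units, the leading frequency starts ahead of its closest rival by about $(\log P)^{-1/2}$. Since $\kappa$ has no cubic term, the nonlinear interactions change this gap by only $O(1/\log P)$. The leader therefore escapes alone and reaches order one before the others respond. Comparing its classifier energy with theirs gives (5.1). Appendix D completes the proof.

**Corollary 5.3 (Order of the transitions).** Let
$$q_{\rm crit}=\max\{P^{-1/2},(\eta P)^{-1}\}.$$
On $(0,t_\varepsilon]$, we have $Q=o(1)$ whenever $q\ll q_{\rm crit}$. Whenever $q_{\rm crit}\ll q\ll1$, we have $Q=1-o(1)$ and every embedding is within $o(1)$ of its initial position. The trajectory passes through both regimes before reaching $q=1-\varepsilon$.

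This follows from Theorem 5.2 and continuity, since $q(0)\sim2/P$.

**Example 5.4.** Take equal learning rates. When the circle holds a share $P^{-1/4}$ of the embeddings, it already holds a share $1-O(P^{-1/2})$ of the classifier. Slowing the classifier by a factor of up to $\sqrt P$ leaves $q_{\rm crit}$ unchanged. For $\eta=P^{-\gamma}$ with $1/2<\gamma<1$, we get $q_{\rm crit}=P^{\gamma-1}$, so the polynomial lead disappears as $\gamma\to1$.

## 6 Terminal Analysis: Convergence to the Character Orbit

Section 5 holds for every fixed $\lambda$. Stronger weight decay makes the circle permanent.

**Theorem 6.1 (Exact circular limit).** There is an absolute constant $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $\eta\ge1$ and $N=\infty$, then $(e(t),w(t))$ converges to a local minimizer of $L$ at which
$$e_a=\cos(2\pi k_*a/P)\,\xi+\sin(2\pi k_*a/P)\,\xi'$$
for orthonormal $\xi,\xi'$. The limit classifies every pair correctly and has $Q>0.9$.

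*Proof idea.* Near the circle, every other frequency decays exponentially. A Hessian computation shows that the circle is a strict local minimizer modulo rotations, so the decreasing objective traps the flow. See Appendix E.

The terminal classifier also contains small harmonics generated by the ReLU. They are the source of the term $Cq^2$ in (5.1).

## 7 Conclusion and Discussion

In this network, the simplex and the circle occur on the same trajectory. Training produces a simplex classifier, then a circular classifier over almost unchanged embeddings, and finally circular embeddings.

**Broader implications.** The layer that looks organized first need not be the one that chose the structure. Here the initial embeddings choose the frequency, and the classifier reveals that choice by squaring their spectrum. The ordering does not require a faster last layer.

**Limitations and outlook.** The hidden layer is frozen and training uses the full table, so we prove nothing about generalization. The initialization is polynomially close to orthogonal, with an exponent we have not optimized. Logits are bounded because $\lambda$ is fixed, and the results are asymptotic in $P$. We do not treat $\eta\lesssim1/P$, and we do not claim that the limit is a global minimizer.

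## References

- A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*, 2022.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- X. D. Ding et al. Survival of the fittest representation: a case study with modular addition. arXiv:2405.17420, 2024.
- M. Eigen, P. Schuster. The hypercycle, Part A. *Naturwissenschaften*, 1977.
- C. Garrod, J. Keating, C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087, 2026.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- J. He, L. Wang, S. Chen, Z. Yang. On the mechanism and dynamics of modular addition. arXiv:2602.16849, 2026a.
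- J. He, L. Wang, F. Zhang, S. Chen, Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026b.
- T. Kim. Grokking on interpolation fibers. arXiv:2612.44264, 2026.
- A. Kumar, K. Sankaranarayanan. Flat loss, evolving features: grokking in modular addition. arXiv:2610.22593, 2026.
- M. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
- Z. Liu et al. Towards understanding grokking: an effective theory of representation learning. *NeurIPS*, 2022.
- D. Morwani et al. Feature emergence via margin maximization: case studies in algebraic tasks. *ICLR*, 2024.
- T. Muşat. Clustering and alignment: understanding the training dynamics in modular addition. arXiv:2408.09414, 2024.
- N. Nanda et al. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
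- V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- P. Súkeník, C. Lampert, M. Mondelli. Neural collapse vs. low-rank bias. *NeurIPS*, 2024.
- H. Tan, K. Gai, S. Zhang. Beyond neural collapse: task-intrinsic geometry governs neural representations in modular arithmetic. arXiv:2606.08985, 2026.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

## A Proofs for the Reduction to Fourier Amplitudes

Constants $C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\lambda$ and $\varepsilon$. We choose $A$ large compared with them and then let $P\to\infty$. The notation $\tilde O$ allows an extra absolute power of $\log P$. We choose $C_0$ so that every term $\tilde O(P^{-1/2}+(\eta P)^{-1})$ below is $O(\log^{-10}P)$.

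### A.1 Eliminating the classifier

Define the residual and a memory measure on $[0,t]$ by
$$S_t(a,b,c)=P\big(\mathbf 1_{c=a+b}-\operatorname{softmax}_c z_t(a,b,\cdot)\big),\qquad d\nu=\eta e^{-\eta\lambda(t-s)}ds.$$
The mass of $\nu$ is $h=(1-e^{-\eta\lambda t})/\lambda$, and
$$\int(t-s)\,d\nu\le\frac{h}{\eta\lambda}.\tag{A.1}$$
The classifier equation $\dot w_c=\eta(\mathbb E_{a,b}S\phi-\lambda w_c)$ gives
$$w_c(t)=\int\mathbb E_{a,b}S_s(a,b,c)\,\phi(e_a(s),e_b(s))\,d\nu.\tag{A.2}$$
Put $G_{aa'}=e_a(t)\cdot e_{a'}(s)$. For $N=\infty$, symmetry in the two operands gives
$$z_t(a,b,c)=\int\mathbb E_{a',b'}S_s(a',b',c)\,\kappa(G_{aa'}+G_{bb'})\,d\nu,\tag{A.3}$$
$$\dot e_a=F_t[e]_a:=2\Pi_a^\perp\int\mathbb E_{a'}M_{aa'}e_{a'}(s)\,d\nu,\tag{A.4}$$
where $M_{aa'}=\mathbb E_{b,b',c}\,S_t(a,b,c)S_s(a',b',c)\,\kappa'(G_{aa'}+G_{bb'})$. These equations define $z$ and $F_t$ for any continuous path $e$.

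**Lemma A.1.** Adding a term $f$ to the right side of (A.3) changes its solution by at most $(1+4\pi\mathsf b/\lambda)\sup_{s\le t}\|f_s\|$. Here $\mathsf b\le P$ bounds the Jacobian of $S$ between the two solutions, and $\mathsf b=O(1)$ for bounded logits. The same bound holds for the linearized equation. Consequently, $F_t$ and its derivative are $P^C$-Lipschitz in the supremum norm of the path.

*Proof.* Let $\Phi_t$ be the linear map from $w$ to logits, so $\|\Phi_t\|^2\le4\pi$. The change $\zeta$ satisfies $\zeta=f+\Phi v$, where
$$\dot v=-\eta(\lambda v+\Phi^*\mathsf B\Phi v+\Phi^*\mathsf Bf),\qquad v(0)=0.$$
Convexity of cross-entropy gives $0\preceq\mathsf B\preceq\mathsf b$. Hence $\|v\|\le\sqrt{4\pi}\,\mathsf b\sup\|f\|/\lambda$. For the last claim, apply this bound to differences of solutions, to their derivatives, and to differences of derivatives. The kernel regularity in Section 3.2 bounds each inhomogeneous term polynomially. ∎

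For finite $N$, the kernel and each coordinate of its gradient are empirical averages with envelope $C|\mathbf g|^2$. The subgraphs are defined by boundedly many polynomial inequalities of bounded degree in $O(d)$ parameters, so their VC index is $O(d)$ (Goldberg and Jerrum, 1995). For index $V$ and envelope $E$, the expected uniform error is $O(\|E\|_{L^2}\sqrt{V/N})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Almost surely, at most $2d$ preactivations vanish at any input.

The total expected error is therefore $O(d^2/\sqrt N)=O(\sigma^3)$. By Markov's inequality and Lemma A.1, with high probability the logits are within $\sigma^2$ of the solution of (A.3), and
$$\dot e=F_t[e]+O(\sigma^2).\tag{A.5}$$

### A.2 Symmetric tables

Choose orthonormal vectors $\mathbf b_0,\dots,\mathbf b_{P-1}$ in which the initial table is the positive square root of its Gram matrix. Let the maps $a\mapsto\pm a+v$ act simultaneously on the tokens and on these vectors, fixing their orthogonal complement. These maps only relabel the classes, so $F_t$ is equivariant.

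Let $\mathsf A$ be the average over this action. Put
$$\bar e=\frac{\mathsf Ae}{\|\mathsf Ae\|},\qquad \delta e=e-\mathsf Ae,\qquad D=\|\delta e\|,\qquad D^*(t)=\max\{\sigma,\sup_{s\le t}D(s)\}.$$
**We work under the assumption $D^*\le\sigma^{4/5}$, which Appendix C closes by continuity.**

Extend $F_t$ off the spheres by normalizing each row. Its derivative $dF_t[\bar e]$ commutes with $\mathsf A$. Expanding (A.5) and projecting therefore gives
$$\dot{\bar e}=F_t[\bar e]+O(\sigma^{3/2}),\qquad \tfrac{d}{dt}\delta e=dF_t[\bar e]\,\delta e+O(P^{-2}D^*).\tag{A.6}$$

The table $\bar e$ has unit rows and has the form
$$\bar e_a=x_0+\sum_{k\ne0}x_k\omega^{ka}f_k,\qquad f_k=P^{-1/2}\sum_j\omega^{-kj}\mathbf b_j.$$
Here $x_k=x_{-k}$ is real, $x_0$ is a vector orthogonal to these $f_k$, and the numbers $p_k=|x_k|^2$ sum to one. Its two-time Gram matrix is $r(a-a')$, where
$$\hat r(k)=y_k:=x_k(t)\cdot x_k(s).$$
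Write $X_t=\max_k|x_k(t)|\ge P^{-1/2}$. Then $\|r\|\le\min(X_t,X_s)$.

From now on, $z$, $S$ and $M$ refer to the path $\bar e$. By uniqueness in (A.3), $z_t$ and $S_t$ are even functions of $a+b-c$. We have $S_t=P\mathbf 1_0-e^{z_t}/\mathbb Ee^{z_t}$, so $\mathbb ES_t=0$, $\mathbb E|S_t|\le2$ and $|z_t|\le8\pi/\lambda$. The softmax density is therefore bounded below, and $\hat S_t(k)\asymp1$ for $k\ne0$.

Terms with $mn=0$ drop out of (A.3), so $|z_t|\lesssim\int |S_s|*|r|*|r|\,d\nu$. Put $T=S_t*S_s$. We obtain
$$|z_t|\lesssim\sup_{s\le t}\|r\|^2,\qquad \hat T\ge0,\qquad \hat T(0)=0,\qquad T=P\mathbf 1_0-1+O(\|z_t\|_\infty+\|z_s\|_\infty).\tag{A.7}$$
Furthermore, $M_{aa'}=M(a-a')$, where
$$M=T*r+\chi,\qquad \chi(u)=\mathbb E_vT(u-v)\,\psi(r(u)+r(v)).\tag{A.8}$$
The first equation in (A.6) becomes
$$\tfrac12\dot x_k=\int\hat M(k)x_k(s)\,d\nu-\Lambda x_k+O(\sigma^{3/2}),\qquad \Lambda=\int\sum_j\hat M(j)y_j\,d\nu,\tag{A.9}$$
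with the error bounded in $\ell^2$.

### A.3 The initial gap

With high probability, the initial Gram matrix is $I+\sigma H+O(P^C\sigma^2)$. Here $H$ is symmetric, with zero diagonal and independent standard Gaussian entries above it. This is immediate for the second initialization. For the first, express $P$ Gaussian vectors in their Gram–Schmidt basis. Vector $a$ has independent standard Gaussian coordinates before position $a$ and a $\chi_{d-a}$ coordinate at position $a$, and normalizing gives the claim.

It follows that $D(0)\le P\sigma$ and $p_0(0)\sim1/P$. For $k\ne0$, we have $x_k(0)>0$ and
$$Pp_k(0)=1+\sigma(\gamma_k-\gamma_0)+O(P^C\sigma^2),\qquad \gamma_k=\gamma_0+\frac1P\sum_{a,a'}H_{aa'}\omega^{k(a-a')},$$
where $\gamma_0\sim\mathcal N(0,2/P)$ is an auxiliary independent variable. The same expansion holds for $P|\hat e(k)|^2$. By orthogonality of cosines, $\gamma_1,\dots,\gamma_{(P-1)/2}$ are independent standard Gaussians.

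The top spacing of $n$ such variables, multiplied by $\sqrt{2\log n}$, tends to an exponential law (Leadbetter et al., 1983, Chapter 2). Write $*$ for $k_*$ and put $\Delta=(\log P)^{-3/4}$. Gaussian tail bounds then give, with high probability and for $k\ne0$,
$$\gamma_*\ge\sqrt{\log P},\qquad |\gamma_k|\le2\sqrt{\log P},\qquad \gamma_*-\gamma_k\ge\Delta\ \ (k\ne\pm k_*),\qquad \sum_{k\ne0}\gamma_k^4\le4P.$$
Also, at most $P^{9/10}$ frequencies have $\gamma_k>\gamma_*/2$. We call these *exceptional*. The rest of the argument is deterministic.

## B Proofs for the Selection of One Frequency

### B.1 The race

Let $R=\log^4P$, and let $t_1$ be the first time at which $p_*=R/P$. For $k\ne0$, put $V_k=1/(Pp_k)$. Define $\ell$, $\mathcal E_k$ and $\alpha$ by
$$\frac{\dot x_k}{2x_k}=hp_k-\ell+\frac{\mathcal E_k}{P},\qquad \mathcal E_*=0,\qquad \alpha(t)=\sigma\exp\Big(4\int_0^t\ell\Big).$$
Differentiation gives the exact identity
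$$\frac d{dt}\,\frac{V_k-V_*}{\alpha}=-\frac{4V_k\mathcal E_k}{P\alpha}.\tag{B.1}$$

**Lemma B.1.** We have $t_1=(1+o(1))t_*$. On $[0,t_1]$,
$$|V_k-V_*-\alpha(\gamma_*-\gamma_k)|\le\alpha\Delta/2\quad(k\ne0),\qquad p_0\le4/P,\tag{B.2}$$
and $p_j\le P^{-1}\log^2P$ for $j\ne\pm k_*$.

*Proof.* The inequalities (B.2) are strict at time zero. We assume them up to a time $t\le t_1$ and improve them.

**Step 1: the shape of the spectrum.** By (B.2), $V_k\ge V_*\ge1/R$. Put $\bar V=V_*+\alpha\gamma_*$. Then $V_k\le4\bar V$ for every $k\ne0$, and $V_k\ge\bar V/3$ for nonexceptional $k$. The exceptional frequencies have total mass at most $RP^{-1/10}$. Since $\sum p_k=1$,
$$1/5\le\bar V\le4,\qquad \alpha\le4/\sqrt{\log P}.$$

We also have $|V_k-\bar V|\le\alpha(1+|\gamma_k|)$. Let $\bar x=(P\bar V)^{-1/2}$. Set $\zeta_k=R$ for exceptional $k$ and $\zeta_k=1+|\gamma_k|$ otherwise. For $k\ne0$,
$$1\lesssim\sqrt P\,x_k\lesssim\zeta_k,\qquad \sqrt P\,|x_k-\bar x|\lesssim\alpha\zeta_k,\qquad \sum_{k\ne0}\zeta_k^4\lesssim P.\tag{B.3}$$
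In particular, $\sqrt P\,\bar x=1+O(\alpha+1/P)$.

Write $\bar\alpha=\sup_{s\le t}\alpha(s)$. Then $|y_k-\bar x(t)\bar x(s)|\lesssim\bar\alpha\zeta_k^2/P$. Fourier inversion gives $r(0)=1-o(1)$ and, for $u\ne0$,
$$r(u)=r_0+\rho(u),\qquad |r_0|\lesssim1/P,\qquad \|\rho\|\lesssim\bar\alpha/\sqrt P,\qquad \|\rho\|_\infty\lesssim\bar\alpha,\tag{B.4}$$
where $r_0$ does not depend on $u$. Thus $\|r\|^2=(1+o(1))/P$. By (A.7), $T=P\mathbf 1_0-1+O(1/P)$.

**Step 2: leading-order rates.** Put $\chi_0=\psi(2)-\psi(1)$, which exceeds $\psi(1)>0$. In (A.8) we have $\chi(0)=\chi_0+o(1)$. For $u\ne0$, the term $v=0$ contributes $-(\psi(1)+o(1))/P$. By (B.4), all remaining terms have total mean absolute value $o(1/P)$. Hence
$$P\hat M(k)=Py_k+\chi_0+o(1)\quad(k\ne0),\qquad 0\le P\hat M(0)\le\chi_0,\qquad P\Lambda=h(1+\chi_0+o(1)).\tag{B.5}$$

When $|x_0|$ equals its running maximum, (A.9) and (B.5) bound its derivative by $O(\sigma^{3/2})$.

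For $k\ne0$, the same equations give $\dot x_k/x_k=\tilde O(1/P)$. By (A.1), replacing $x_k(s)$ with $x_k(t)$ under the integral causes relative error $\tilde O(1/(\eta P))$. Therefore $\ell=(h+o(1))/P$. Since $\int_0^\infty(1/\lambda-h)\,dt=o(P/R)$,
$$\frac{\alpha(t)}{\alpha(s)}=\exp\Big[\Big(\frac4\lambda+o(1)\Big)\frac{t-s}P+o(1)\Big].\tag{B.6}$$
Thus $\bar\alpha\le2\alpha$ and $t\le(1+o(1))t_*$. The latter bound also improves the inequality for $p_0$.

**Step 3: differences between rates.** For $n\ne0$, write $f^\sharp(u)=f(nu)$. These dilations act transitively on nonzero frequencies. The table $(\bar e_{na})_a$ has Gram function $r^\sharp$ and logits $z^\sharp$.

By (B.4), $g=|r-r^\sharp|$ vanishes at zero and satisfies $\|g\|\lesssim\alpha/\sqrt P$ and $\|g\|_\infty\lesssim\alpha$. Since $\kappa$ is Lipschitz, Lemma A.1 gives
$$\|S-S^\sharp\|+\|T-T^\sharp\|\lesssim\alpha/\sqrt P.\tag{B.7}$$
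Except at $u=v=0$, where they coincide, the arguments of $\psi$ in $\chi$ and $\chi^\sharp$ lie in $[-3/2,3/2]$. There $|\psi'(\xi)|\lesssim\xi^2$. Using $|T|\le P\mathbf 1_0+C$, we get
$$\mathbb E|\chi-\chi^\sharp|\lesssim\|T-T^\sharp\|\,\|r\|^2+\mathbb E\big[(r^2+(r^\sharp)^2)g\big]+\|r\|^2\,\mathbb Eg\lesssim\frac{\alpha^3+\alpha P^{-1/2}}P.\tag{B.8}$$
Thus (B.7) and (B.8) bound the differences between any two nonzero Fourier coefficients of $T$ and of $\chi$, respectively.

Now rewrite (A.9) as
$$\frac{\dot x_k}{2x_k}=\int\Big[\hat T(k)p_k(s)+\hat\chi(k)\frac{x_k(s)}{x_k(t)}\Big]d\nu-\Lambda+O(\sqrt P\sigma^{3/2}).$$
Subtract the equation for $k_*$. With $U=x_k/x_*-1$ and $U'=P(p_k-p_*)$, we obtain
$$|\mathcal E_k|\le C\alpha^3+\tilde O(\alpha/\sqrt P)+\tilde O(1)\int\big(|U(t)-U(s)|+|U'(t)-U'(s)|\big)d\nu.$$
By (B.3), both $U$ and $U'$ are $\tilde O(\alpha)$, so $\mathcal E_k=\tilde O(\alpha)$. The definition of $\mathcal E_k$ then shows that the time derivatives of $U$ and $U'=Pp_*U(2+U)$ are $\tilde O(\alpha/P)$. Substituting back and using (A.1) gives
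$$|\mathcal E_k|\lesssim\alpha^3+\alpha\log^{-10}P.$$

**Step 4: closing the bounds.** Integrating (B.1) with the help of (B.6) gives
$$\Big|\frac{V_k-V_*}{\alpha}-(\gamma_*-\gamma_k)\Big|\lesssim P^C\sigma+\frac1P\int_0^t(\alpha^2+\log^{-10}P)\,ds\lesssim\frac1{\log P}=o(\Delta).$$
This improves (B.2). The time bound in Step 2 now forces $t_1<\infty$.

At $t_1$ we have $\alpha\gamma_*=\bar V-1/R\asymp1$, so (B.6) gives $t_1\sim t_*$. Finally, for $j\ne0,\pm k_*$,
$$V_j\ge V_*+\alpha\Delta/2\ge\frac{\bar V\Delta}{2\gamma_*}\gtrsim(\log P)^{-5/4}.\qquad ∎$$

### B.2 The escape

Through Appendix C, write $q=2p_*$ for the polygon share of $\bar e$. Let $t_2$ be the first time it equals $1-\varepsilon$, and put $\Omega=\int p_*(s)\,d\nu$.

**Lemma B.2.** We have $t_2-t_1\lesssim P/R$, and $\dot q\asymp q\Omega$ on $[t_1,t_2]$. Throughout $(0,t_2]$,
$$\Omega\asymp h\min\{q,\sqrt{\eta q}\},\qquad \sum_{j\ne\pm k_*}p_j^2\lesssim\frac1P,\qquad X_t\lesssim x_*,\qquad \|\bar e(t)-\bar e(0)\|^2\lesssim q+\frac1{\log P}.$$

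*Proof.* Up to $t_1$, the claims follow from the preceding proof, which gives $\Omega\sim hp_*$ and $q\le\eta$.

Put $\beta^2=P^{-1}\log^3P$. After $t_1$, work as long as $q\le1-\varepsilon$, $|x_j|\le\beta$ for $j\ne\pm k_*$, and $x_*(s)\le2x_*(t)$ for $s\le t$. The equation
$$\dot\Omega=\eta(q/2-\lambda\Omega)\tag{B.9}$$
then gives $\Omega\gtrsim R/P\gg\beta^2$.

**Step 1: the leader.** Split $r=r_1+r_2$, where $r_1(u)=2y_*\cos(2\pi k_*u/P)$. Then $|r_1|\le1-\varepsilon$ and $\|r_2\|\le\beta$. Let $\chi_1$ be $\chi$ with $r$ replaced by $r_1$ and $T$ unchanged.

The Taylor coefficients of $\psi$ and the Fourier coefficients of $T$ and $r_1$ are nonnegative. Hence $\hat\chi_1\ge0$, and clearly $|\chi_1|\lesssim y_*^3$. For $|\xi|\le2-2\varepsilon$ and $|\xi+\xi'|\le2$,
$$|\psi(\xi+\xi')-\psi(\xi)|\lesssim\xi^2|\xi'|+\xi'^2.$$
Thus $\mathbb E|\chi-\chi_1|\lesssim y_*^2\beta+\beta^2$. Also $\|\chi\|\lesssim\|r^3\|\lesssim y_*^3+\beta$. These bounds, with Cauchy–Schwarz for the last inequality, give
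$$C^{-1}y_*-C\beta^2\le\hat M(k_*)\le C(y_*+\beta^2),$$
$$|\hat M(j)|\lesssim y_*^3+\beta^2\quad(j\ne\pm k_*),\qquad \Big|\sum_{j\ne\pm k_*}\hat M(j)y_j\Big|\lesssim\beta(y_*^3+\beta).$$
Since $\int y_*^3\,d\nu\lesssim q^2\Omega$, we have $|\Lambda|\lesssim q\Omega+\beta^2$. Equation (A.9) gives
$$\tfrac12\dot x_*=(1-q)\int\hat M(k_*)x_*(s)\,d\nu+o(x_*\Omega)\asymp x_*\Omega.$$
In particular, $x_*$ increases.

**Step 2: the classifier amplitude.** Monotonicity gives $\Omega\lesssim q$. By (B.9), $\frac d{dt}\Omega^2\le\eta q\Omega\lesssim\eta\dot q$, so also $\Omega^2\lesssim\eta q$.

For the lower bound, put $m=\min\{q,\sqrt{\eta q}\}$, so $\dot m\lesssim m\Omega$. If $\Omega\le\varepsilon'm$ for a small constant $\varepsilon'$, then
$$\dot\Omega\ge\eta q/4\ge m^2/4>\varepsilon'\dot m.$$
Hence $\Omega\asymp m$. Integrating $\dot q\asymp qm$ gives $t-t_1\lesssim P/R+\sqrt{P/(\eta R)}\lesssim P/R$.

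**Step 3: the other frequencies.** For $j\ne\pm k_*$,
$$|\dot x_j|\lesssim(q\Omega+\beta^2)\sup_{s\le t}|x_j(s)|,\qquad \int_{t_1}^t(q\Omega+\beta^2)\,ds\lesssim q+\frac1{\log P}.$$
The error in (A.9) is absorbed because $|x_j(0)|\sim P^{-1/2}$. Grönwall's inequality gives
$$|x_j(t)-x_j(t_1)|\lesssim\Big(q+\frac1{\log P}\Big)\sup_{s\le t_1}|x_j(s)|.$$
By Lemma B.1, $|x_j|=o(\beta)$, so the assumptions persist until $t_2$. Summing with (B.3) proves the remaining claims. ∎

## C Proof of Stability of the Symmetric Reduction

**Lemma C.1.** We have $D^*(t_2)\le P^C\sigma$. Moreover, $\dot D\lesssim D^*$ whenever $D^*\le\sigma^{4/5}$.

For large $A$, this closes the assumption made in Appendix A.2.

*Proof.* Since the rows of $e$ are unit vectors, the radial part of $\delta e$ is $O(PD^2)$. We absorb its effect into the error in (A.6) and treat $\delta e$ as tangent. Differentiating (A.4) gives
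$$\tfrac12(dF_t\,\delta e)_a=\Pi_a^\perp\!\int\!\big[(M*\delta e(s))_a+\mathbb E_{a'}\delta M_{aa'}\bar e_{a'}(s)\big]d\nu-\Lambda\delta e_a-(I_a\cdot\delta e_a)\bar e_a,\tag{C.1}$$
where $I_a$ is the integral in (A.4).

**Step 1: bounds on the terms.** Parseval's identity gives $|\mathbb E_ag_a\bar e_a(s)|\le X_s\|g\|$ for scalar $g$, and
$$\|\delta G\|\le X_sD(t)+X_tD(s).$$
By (A.8), $\|M\|\lesssim\|r\|$ and $|\hat M(k)|\lesssim X_tX_s$. Hence $|\Lambda|+|I_a|\lesssim\int X_s^2\,d\nu$.

It remains to bound the contribution of $\delta M$ to the integrand. Call $u=a-a'$ *singular* if $|r(u)|>1-\varepsilon/2$.

*(a) Variation of the residuals.* Lemma A.1 gives $\|\delta S\|\lesssim D^*\sup_{s\le t}X_s$. The unvaried residual has mean zero, so we may subtract $\kappa'(r(u))$ from $\kappa'(r(u)+r(b-b'))$. This leaves $O(|r(b-b')|)$. By Young's inequality, this part of $\delta M$ has norm $O(\|r\|\sup\|\delta S\|)$. Its contribution is $O(X_s^2D^*\sup X)$.

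*(b) Variation of $\kappa'$ at singular $u$.* The function $\kappa'=2(\pi-\vartheta)$ is Lipschitz in the four embeddings, and $|\Pi_a^\perp\bar e_{a'}(s)|=\sqrt{1-r(u)^2}$. Each such $u$ contributes $O(P^{-1}\sqrt{1-r(u)^2}\,D^*)$.

*(c) Variation of $\kappa'$ at other $u$.* Here $\kappa''=1+\psi'$ is bounded. Since $\mathbb ET=0$, this part of $\delta M_{aa'}$ equals
$$\delta G_{aa'}\,\mathbb E_vT(u-v)\psi'(r(u)+r(v))+\mathbb E_v\big[T(u-v)\kappa''(r(u)+r(v))\,\mathbb E_b\delta G_{b,b+v}\big].\tag{C.2}$$
Its contribution is $O(X_s\|\delta G\|)$.

These bounds give $\dot D\lesssim D^*$ at all times. Up to $t_2$, Lemma B.2 gives $\|r_2\|^2\lesssim1/P$, so only $O(1)$ values of $u$ are singular. Therefore
$$\big\|\tfrac d{dt}\delta e\big\|\lesssim\int\big(X_s^2D^*(t)+X_sX_tD(s)\big)d\nu+P^{-2}D^*(t).\tag{C.3}$$

**Step 2: before $t_1$.** Here (C.3) gives $\|\frac d{dt}\delta e\|=\tilde O(D^*/P)$. Also $\int X_s(X_s+X_t)\,d\nu\lesssim p_*$. We show that (a), (b) and (c) each contribute $o(p_*)D^*$ after integration.

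For (a), use $\sup X=o(1)$. For (b), only $u=0$ is singular, and
$$\sqrt{1-r(0)^2}\le\|\bar e(t)-\bar e(s)\|=\tilde O((t-s)/P),$$
so (A.1) applies.

In (C.2), the coefficient of $\delta G_{aa'}$ is $O(r(u)^2+\|r\|^2)=o(1)$. For the second term, $\delta G$ at $s=t$ is a symmetric matrix with zero average under $a\mapsto\pm a+v$. Thus $\mathbb E_b\delta G_{b,b+v}$ vanishes at $s=t$. For general $s$, its norm is consequently at most
$$D(t)\max_k|x_k(t)-x_k(s)|+X_t\|\delta e(t)-\delta e(s)\|=\tilde O\big(P^{-3/2}(t-s)\big)D^*.$$
Equation (A.1) applies again.

Now pair (C.1) with $\delta e$, which removes the radial term, and use (B.5). Whenever $D=D^*$,
$$\frac{\dot D}{2D}\le h\Big(p_*-\frac1P\Big)+o(p_*)=\frac{\dot x_*}{2x_*}+o(p_*).$$
The right side is at least $-o(p_*)$. Integrating $hp_*=\dot x_*/(2x_*)+O(1/P)$ gives $\int_0^{t_1}p_*\,dt\lesssim A\log P$. Hence $D^*(t_1)\le\sqrt R\,P^{o(1)}D^*(0)\le P^2\sigma$.

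**Step 3: between $t_1$ and $t_2$.** Put $Y(s)=x_*(\max\{s,t_1\})$. This function is nondecreasing and satisfies $X_s\lesssim Y(s)$ and $\int Y(s)^2d\nu\lesssim\Omega\lesssim\dot Y/Y$. For $K\ge1$, let
$$\bar D(s)=2D^*(t_1)\big(Y(s)/Y(t_1)\big)^K.$$
Then $Y(s)Y(t)\bar D(s)\le Y(s)^2\bar D(t)$. As long as $D\le\bar D$, (C.3) gives $\dot D\le C\bar D\dot Y/Y$, with $C$ independent of $K$. Taking $K>C$ shows that $D\le\bar D\le P^{K+2}\sigma$ throughout. ∎

## D Proofs of Theorems 5.1 and 5.2

Let $\bar w$ be the infinite-width classifier driven by $\bar e$, and let $\mu_s(c)=\mathbb E_a\phi(\bar e_a(s),\bar e_{c-a}(s))$. By (A.2), the Fourier coefficients of $\bar w$ are
$$W_k=\int\hat S_s(k)\hat\mu_s(k)\,d\nu,\qquad W_0=0.$$
Expanding the kernel gives
$$\langle\hat\mu_t(k),\hat\mu_s(l)\rangle=\mathbf 1_{k=l}\,\mathbb E_{u,v}\,\kappa(r(u)+r(v))\,\omega^{-k(u+v)}=\mathbf 1_{k=l}\sum_{m,n}\kappa_{mn}\widehat{r^m}(k)\widehat{r^n}(k).\tag{D.1}$$
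Thus the Gram matrix of $\bar w$ is circulant.

**Lower bounds.** Represent $\phi$ isometrically as $\bigoplus\sqrt{\kappa_{mn}}\,x^{\otimes m}\otimes y^{\otimes n}$. For $k\ne0$, the $(1,1)$ component of $\hat\mu_s(k)$ is $p_k(s)f_k\otimes f_k$. Hence $|W_k|\gtrsim\int p_k\,d\nu$. The frequencies other than $0,\pm k_*$ have total mass at least $\varepsilon/2$ up to $t_2$. By Cauchy–Schwarz,
$$|W_*|\gtrsim\Omega,\qquad \sum_{j\ne\pm k_*}|W_j|^2\gtrsim h^2/P.$$

**Upper bounds.** At equal times, $\hat r$ is a probability vector, so $0\le\widehat{r^m}(k)\le\max_jp_j\lesssim p_*$ for $m\ge1$. Thus $|W_*|\lesssim\Omega$.

For every $m\ge1$, Lemma B.2 gives
$$\sum_{j\ne\pm k_*}\widehat{r^m}(j)^2\lesssim P^{-1}+p_*^4.$$
For $m=1$ this is direct, and for $m\ge2$ the left side is at most $\mathbb Er^4$. Cauchy–Schwarz in (D.1), followed by Minkowski's inequality, gives
$$\sum_{j\ne\pm k_*}|W_j|^2\lesssim h^2/P+p_*^2\Omega^2.$$
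Since $(1-Q)/Q=\sum_{j\ne\pm k_*}|W_j|^2/(2|W_*|^2)$, Lemma B.2 proves (5.1) for $(\bar e,\bar w)$. It also proves (5.2), because all rows of $\bar e$ move by the same distance.

**The plateau.** If $t\le(1-\varepsilon)t_*$, then (B.6) gives $\alpha\le\sigma^{\varepsilon/2}$. By (B.4), (B.7) and the first expression in (D.1), the numbers $|W_k|^2$ for $k\ne0$ differ by $O(h^2\alpha)$. Each is $\gtrsim h^2/P^2$. For large $A$, they agree to relative error $O(P^{-10})$, which gives the simplex Gram matrix.

**Return to the original flow.** By (A.2) and Lemmas A.1 and C.1, the Gram matrices of $w$ and $\bar w$ differ by at most $h^2P^C\sigma$. Also $\max_a|e_a-\bar e_a|\le P^C\sigma$. Polygon shares therefore change by at most $P^C\sqrt\sigma$. This is negligible, because $q$, $Q$ and $1-Q$ are all $\gtrsim1/P$ for the symmetric tables.

Running the argument with $\varepsilon/2$ gives $t_1\le t_\varepsilon\le t_2=(1+o(1))t_*$. Both theorems follow. ∎

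## E Proof of Theorem 6.1

In Steps 1 and 2, constants are absolute. We choose $\varepsilon$ small and then $\lambda_0$ large. Write $c_u=\cos(2\pi k_*u/P)$ and $s_u=\sin(2\pi k_*u/P)$. Since $|z|\le8\pi/\lambda$, we have $T=P\mathbf 1_0-1+O(1/\lambda)$.

**Step 1: the other frequencies decay.** When $r(u)=c_u$ and $T=P\mathbf 1_0-1$, formula (A.8) becomes
$$M_\circ(u)=c_u+\psi(2c_u)-\mathbb E_v\psi(c_u+c_v).$$
As in Lemma B.2, the two $\psi$ terms and their difference have nonnegative Fourier coefficients. Therefore
$$\hat M_\circ(k_*)\ge\tfrac12,\qquad 0\le\hat M_\circ(j)\le\mathbb E|\psi(2c_u)|=\tfrac\pi2-\tfrac4\pi+o(1)<0.3\quad(j\ne\pm k_*).\tag{E.1}$$

Put $\theta=\sqrt{1-2p_*}$. We have $\|\dot{\bar e}\|\le C/\lambda$, and hence $|r(u)-c_u|\le2\theta(t)^2+C(t-s)/\lambda$. Since $\psi$ is Hölder continuous with exponent $1/2$,
$$|\hat M-\hat M_\circ|\le C\big(\theta(t)+\lambda^{-1}+\sqrt{(t-s)/\lambda}\big).$$
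The measure $\nu$ decays at rate $\eta\lambda\ge\lambda$. Thus, while $\theta(t)\le2\sqrt\varepsilon$,
$$\Lambda\ge0.45h,\qquad \int\max_{j\ne\pm k_*}|\hat M(j)|\,e^{(t-s)/(10\lambda)}d\nu\le0.35h.$$
Equation (A.9) gives
$$\tfrac12\dot\theta\le\int\max_{j\ne\pm k_*}|\hat M(j)|\,\theta(s)\,d\nu-\Lambda\theta+C\sigma^{3/2}.$$
By (A.1), the right side is at most $h(-0.1\theta+C\lambda^{-2})+C\sigma^{3/2}$. Hence $\theta\le2\sqrt\varepsilon$ persists after $t_2$.

The same inequalities show that $e^{-(t-t_2)/(10\lambda)}+\sigma$ is a supersolution. It dominates $\theta$ before $t_2$, so it also bounds $\theta$ afterwards.

**Step 2: the circle is stable in every direction.** Let $J(e)=\min_wL(e,w)$. Let $\mathcal O$ be the set of unit polygons of frequency $k_*$, and fix $e^\circ\in\mathcal O$. At its optimal classifier, the integral in (A.4) is radial, so $e^\circ$ is critical for $J$.

Let $S$, $T$ and $M$ be the stationary quantities at $e^\circ$. Bound cross-entropy below by its tangent plane there and minimize over $w$. This gives
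$$J(e)-J(e^\circ)\ge\frac{\mathcal V(e^\circ)-\mathcal V(e)}{2\lambda},\qquad \mathcal V(e)=\mathbb E\,T(a+b-a'-b')\,\kappa(e_a\cdot e_{a'}+e_b\cdot e_{b'}).$$

Perturb token $a$ by an angle $\varphi_a$ within the plane and a vector $\xi_a$ orthogonal to it. The linear term of $\mathcal V$ vanishes, and the quadratic term is
$$2\sum_k\big(\hat M(k)-\hat M(k_*)\big)|\hat\xi(k)|^2+\mathbb E_{a,u}B(u)(\varphi_a-\varphi_{a-u})^2,\tag{E.2}$$
where, for $u\ne0$,
$$B(u)=\mathbb E_vT(u-v)\big[s_u^2\kappa''(c_u+c_v)-c_u\kappa'(c_u+c_v)\big].$$
The cross term between the two operands vanishes because $\mathbb E_a(\varphi_a-\varphi_{a-u})=0$. By (E.1), the first sum in (E.2) is at most $-0.2\sum_{k\ne\pm k_*}|\hat\xi(k)|^2$.

We have $1\le\kappa''(c_u+c_v)\le2/|s_u|$, so the bracket defining $B$ is bounded. Consequently,
$$B(u)\le|s_u|-s_u^2-2c_u\Big(\arcsin c_u-\mathbb E_v\arcsin\frac{c_u+c_v}2\Big)+O(1/\lambda).$$
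The limiting distribution of $c_v$ is symmetric, so it suffices to treat $c=c_u\ge0$. Pair $c_v$ with $-c_v$. Since arcsine has nonnegative Taylor coefficients, the average is at most $f(c)+o(1)$, where
$$f(c)=\tfrac12\Big[\arcsin\frac{c+1}2+\arcsin\frac{c-1}2\Big].$$
Now $f(0)=0$ and
$$\sqrt{1-c^2}\,f'(c)=\tfrac12\Big[\sqrt{\tfrac{1+c}{3+c}}+\sqrt{\tfrac{1-c}{3-c}}\Big]\le\tfrac12\big(2^{-1/2}+3^{-1/2}\big)<\tfrac23.$$
Thus $f(c)\le\frac23\arcsin c$. Together with $|s_u|-s_u^2\le c_u^2/2$, this gives
$$B(u)\le-c_u^2/6+O(1/\lambda)+o(1).$$
Parseval's identity gives $\mathbb E\,c_u^2(\varphi_a-\varphi_{a-u})^2\ge\frac12\sum_{k\ne0}|\hat\varphi(k)|^2$.

It follows that (E.2) is uniformly negative definite modulo constant $\varphi$ and modulo $\xi$ of frequency $\pm k_*$. These are exactly the directions tangent to $\mathcal O$.

By the stationary version of Lemma A.1, the Hessian of $J$ is $P^C$-Lipschitz. Apply Taylor's theorem along a geodesic from the nearest point of $\mathcal O$. Within distance $P^{-C_1}$ of $\mathcal O$, for a constant $C_1$, we obtain
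$$P^{-C}\operatorname{dist}(e,\mathcal O)^2\le J(e)-J(e^\circ)\le P^C\|\nabla J(e)\|^2.\tag{E.3}$$

**Step 3: trapping and convergence.** Fix $K$ large compared with these exponents. By Lemma C.1, $D^*$ grows by only a polynomial factor, independent of $A$, during a further time $O_{K,\lambda}(\log P)$. For large $A$, Step 1 therefore brings $e$ within $P^{-K}$ of a fixed $e^\circ\in\mathcal O$ and keeps it there for time $K\log P$.

Since $L$ is $\lambda$-strongly convex in $w$ for the norm $\|\cdot\|$, the classifier is then within $P^{C-K}$ of its optimum. Thus $L\le J(e^\circ)+P^{C-K}$. Because $J\le L$ and $L$ decreases, (E.3) prevents $e$ from leaving the neighborhood.

Strong convexity also gives $L-J\le P^C\|\nabla_wL\|^2$ and $\|\nabla J-\nabla_eL\|\le P^C\|\nabla_wL\|$. Hence
$$L-J(e^\circ)\le P^C\|\nabla L\|^2$$
along the rest of the trajectory. The excess objective decays exponentially and the trajectory has finite length. By (E.3), its limit is a local minimizer with $e\in\mathcal O$.

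**Step 4: the limiting classifier.** Let $b_k=\sum\kappa_{mn}\widehat{c^m}(k)\widehat{c^n}(k)\ge0$. At the limit,
$$\hat z(k)=\hat S(k)b_k/\lambda,\qquad |\hat w(k)|^2=\hat S(k)^2b_k/\lambda^2.$$
All $\hat z(k)$ are nonnegative and $\hat z(k_*)>0$. Since $P$ is prime, $z(0)>z(u)$ for every $u\ne0$. Thus every pair is classified correctly.

The terms $(1,1)$, $(1,3)$ and $(3,1)$ give $b_*\ge17/64$. On the other hand,
$$\sum_{k\ne0}b_k=\mathbb E\kappa(2c_u)-\mathbb E\kappa(c_u+c_v)\le\frac{16}\pi-\Big(4+\frac12+\frac3{128}\Big)+o(1)<0.57.$$
Since $\hat S(k)=1+O(1/\lambda)$ for $k\ne0$, we conclude that $Q\ge0.93-O(1/\lambda)>0.9$. ∎
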